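# On the Exact Sample Complexity of Sparse ICA with Gaussian Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent component analysis (ICA) cannot separate Gaussian sources without further assumptions. Sparsity of the mixing matrix can restore identifiability from the population covariance, which raises the question of how many samples are needed. We answer this question exactly for random connective structures, in which each of $n$ observed variables depends on about $k$ of $m\asymp n$ sources and $\log n\ll k\ll n$. We compute the limiting Bayes risk of the mixing matrix, up to signed column permutation, as a function of the sample size. For square noiseless mixing with random sign weights, the threshold is $2k\log(n/k)$ samples. Above it, all but a vanishing fraction of the matrix can be recovered. Below it, no estimator asymptotically improves on the zero matrix. Gaussian sources can therefore be identified from far fewer samples than there are variables. The formula also covers overcomplete mixing, additive noise, and general symmetric sub-Gaussian weights.

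## 1 Introduction

ICA models an observed vector as a linear mixture of independent sources. Its classical identifiability theory allows at most one Gaussian source [6], because rotating standardized Gaussian sources leaves the observed distribution unchanged. A rotation does change which sources influence which variables, so a sparse connective structure may single out the true mixing matrix.

Zheng et al. [19] and Ng et al. [10] turned this observation into identifiability theorems. Ng et al. show that structural variability, triangularity, and faithfulness make the true matrix the unique sparsest triangularizable factor of the covariance, up to signed column permutation. Their result concerns the large sample limit, and they leave finite-sample analysis open. Abrahamsen and Rigollet [1] give an efficient estimator for random sparse mixing matrices. With $k$ nonzero entries per row, their guarantee for the square case needs $k\lesssim\sqrt n$ and more than $k^2$ samples. They ask for weaker conditions under which second moments suffice.

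These results do not locate the statistical limit. The difficulty is that the data are a product of two unknown matrices, with a number of sources proportional to the dimension. Exact thresholds are known for sparse regression and sparse rank-one models [4, 11, 14]. For factorizations with proportionally many factors and priors that are not rotationally invariant, the predictions of [3, 7, 9] rest on non-rigorous methods.

We determine the limit for sparse Gaussian ICA when $\log n\ll k\ll n$. The Bayes risk and, for positive noise, the mutual information are given by a maximization over one scalar. The scalar is the fraction of the energy of the mixing matrix that can be recovered, starting from its largest entries. We also construct an estimator that attains the risk. The result is information-theoretic, and the estimator is not efficient.

## 2 Problem Setting

We observe $T$ independent samples $X=(x_1,\dots,x_T)$ of
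$$x=As+\sigma z,\qquad s\sim N(0,I_m),\quad z\sim N(0,I_n),$$
where $s$ and $z$ are independent and $A\in\mathbb R^{n\times m}$ is unknown. The covariance is $\Sigma=AA^\top+\sigma^2I_n$. The model of [10] has $m=n$ and $\sigma=0$.

**Assumption 1 (Random Connective Structure).** The entries are $A_{ij}=\xi_{ij}g_{ij}/\sqrt k$, with all variables independent. The $\xi_{ij}$ are Bernoulli with mean $p=k/m$. The $g_{ij}$ are copies of a fixed symmetric sub-Gaussian variable $g$ with $\mathbb Eg^2=1$ and $\mathbb P(g=0)=0$.

**Assumption 2 (Scaling).** Put $L=\log(m/k)$. As $n\to\infty$,
$$\frac nm\to\alpha\in(0,\infty),\qquad \frac{k}{\log n}\to\infty,\qquad \frac km\to0,\qquad \frac{T}{kL}\to\tau\in(0,\infty).$$
The noise level $\sigma\ge0$ is fixed. If $\sigma=0$, then $n\le m$.

The loss and the Bayes risk are
$$\operatorname{loss}(\hat A,A)=\frac1n\min_{\Pi}\|\hat A\Pi-A\|_F^2,\qquad R_n=\inf_{\hat A}\mathbb E\operatorname{loss}(\hat A(X),A),$$
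where $\Pi$ ranges over signed permutation matrices. The zero matrix has risk $1$.

**Notations.** We write $W_j$ for column $j$ of $W$, and $w_S$ for the restriction of a vector $w$ to a set $S$. The operator norm is $\|W\|$ and the number of nonzero entries is $\|W\|_0$. The diagonal and off-diagonal parts are $\operatorname{diag}(W)$ and $\operatorname{off}(W)$. Entropy, differential entropy, and mutual information are $H$, $h$, and $I$, in nats. "With high probability" (w.h.p.) means with probability tending to one. Constants $C$ depend only on the model parameters, unless a subscript indicates otherwise.

## 3 Exact Recovery Limits without Assuming Non-Gaussianity

We define the variational problem in Section 3.1 and state the results in Section 3.2. Sections 3.3 and 3.4 relate them to earlier work. All proofs are in the appendices.

### 3.1 Gain and Cost of Learning Entries

Suppose we know entries of $A$ that carry a fraction $q$ of its energy. The resulting gain in predicting one sample is $n\ell(q)/2$ nats, where
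$$\ell(q)=\log(1+\sigma^2)-\int\log(\sigma^2+1-q+qy)\,\mu_\alpha(dy).$$
Here $\mu_\alpha$ is the Marchenko–Pastur law with mean $1$ and variance $\alpha$.

Locating one entry costs $L$ nats. The smallest fraction of the nonzero entries that carries energy $q$ is
$$\rho(q)=\min\{\mathbb E\chi(g):\ \chi:\mathbb R\to[0,1]\text{ even},\ \mathbb E[g^2\chi(g)]=q\}.$$
A minimizer $\chi_q$ keeps the weights above a threshold, randomizing at the threshold if necessary. Gain minus cost, divided by $nkL$, is
$$\Phi(q)=\frac\tau2\,\ell(q)-\rho(q),\qquad \Phi^*=\max_{0\le q\le1}\Phi(q).$$

### 3.2 Bayes Risk and Mutual Information

**Theorem 1 (Exact Bayes Risk).** Suppose that Assumptions 1 and 2 hold. If $\Phi$ has a unique maximizer $q^*$, then
$$\lim_{n\to\infty}R_n=1-q^*.$$
The maximizer is unique for all but countably many $\tau$.

**Corollary 1 (Sharp Thresholds).** Define
$$\tau_{\rm weak}=\inf_{0<q\le1}\frac{2\rho(q)}{\ell(q)},\qquad \tau_{\rm strong}=\sup_{0\le q<1}\frac{2(1-\rho(q))}{\ell(1)-\ell(q)}\le\infty.$$
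Then $R_n\to1$ for $\tau<\tau_{\rm weak}$, and $\limsup R_n<1$ for $\tau>\tau_{\rm weak}$. Likewise, $\liminf R_n>0$ for $\tau<\tau_{\rm strong}$, and $R_n\to0$ for $\tau>\tau_{\rm strong}$.

For weights of equal magnitude, the two thresholds coincide.

**Corollary 2 (All or Nothing).** Let $g$ be uniform on $\{-1,1\}$. Then $R_n\to1$ if $\tau<2/\ell(1)$, and $R_n\to0$ if $\tau>2/\ell(1)$. Without noise, the critical sample size is
$$T^*=\frac{2k\log(m/k)}{1+\frac{1-\alpha}{\alpha}\log(1-\alpha)}.$$
For square mixing it is $T^*=2k\log(n/k)$.

**Remark 1.** Assumption 2 gives $T=o(n)$. Recovery thus takes place while the empirical covariance, which is a sufficient statistic, has rank $o(n)$.

These results rest on the following formula.

**Theorem 2 (Mutual Information).** Suppose that Assumptions 1 and 2 hold and $\sigma>0$. Then
$$\lim_{n\to\infty}\frac{I(A;X)}{nkL}=\frac\tau2\,\ell(1)-\Phi^*.$$

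The upper bound is a counting argument. The lower bound has three steps.

1. The predictive law of a new sample is close to the Gaussian law with the posterior mean covariance.
2. We repeatedly reveal entries of $A$ that the samples can already locate. This costs almost no conditional entropy. At the end, the revealed entries account for the determinant of the posterior mean covariance.
3. We bound that determinant simultaneously for every set of revealed entries.

### 3.3 Related Sparsity Results

Ng et al. [10] treat deterministic supports and exact recovery from the population covariance. Our supports are random and w.h.p. violate their triangularity assumption, since every row has many nonzero entries. The two results are complementary.

Gaussian $g$ gives the ensemble of Abrahamsen and Rigollet [1]. Theorem 1 extends their sparsity range from $k\lesssim\sqrt n$ to $k=o(n)$. Any fixed accuracy is reached with $O(k\log(n/k))$ samples, because maximizers of $\Phi$ tend to $1$ as $\tau\to\infty$. Their method has two advantages over ours: it runs in polynomial time, and it controls the error entrywise.

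### 3.4 Connection with Dictionary Learning

Transposing the model gives $X^\top=S^\top A^\top+\sigma Z^\top$, where $S$ and $Z$ collect the sources and the noise. This is dictionary learning with $m$ unknown Gaussian atoms in $\mathbb R^T$ and only $n\asymp m$ training signals. Theorem 1 gives the optimal error for the sparse codes.

For $\sigma>0$, Theorem 2 also shows that the relative entropy of $X$ from white noise of variance $1+\sigma^2$ is $nkL(\Phi^*+o(1))$. At this scale, the data depart from white noise exactly when weak recovery begins. Barbier et al. [3] conjecture a similar transition for dense symmetric factorization. Our result concerns vanishing density and does not settle their conjecture.

## 4 Estimation Method with Second-Order Statistics

We first discretize the weights. Let $M=\lfloor\log L\rfloor$. Obtain $B$ from $A$ by setting each $g_{ij}$ with $|g_{ij}|>M$ to zero and rounding the others toward zero to multiples of $1/M$. The entries of $B$ lie in an alphabet of size $2M^2+1$, and $|B_{ij}|\le\min(|A_{ij}|,M/\sqrt k)$.

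A *pattern* is a matrix obtained from $B$ by setting some entries to zero. The random pattern $K^q$ keeps each entry independently with probability $\chi_q(g_{ij})$.

**Algorithm 1 (List and Select).** The inputs are $0<\tau'<\tau$, a maximizer $q>0$ of $\Phi$ at $\tau'$, a constant $C_0$, and a tolerance $\gamma$.

1. Set aside the first $\lfloor\tau'kL\rfloor$ samples. Let $\hat\Sigma$ be the average of $x_tx_t^\top$ over the others.
2. List the $\lfloor e^{\gamma nT}\rfloor$ most probable values of $K^q$ given the samples set aside.
3. Keep a listed matrix $W$ if $\|W\|\le C_0$, any two column supports share at most $k/L$ positions, and every column satisfies $|\|W_j\|^2-\alpha q|\le\gamma$ and $\|W_j\|_0\le(\rho(q)+\gamma)\alpha k$.
4. Output the remaining $W$ that maximizes $\langle\hat\Sigma,\operatorname{off}(WW^\top)\rangle$, or zero if none remains.

**Theorem 3 (List-and-Select Method).** Suppose that Assumptions 1 and 2 hold and $\sigma>0$. If $C_0$ is large enough and $\gamma\to0$ slowly enough, the output $\hat A$ satisfies $\limsup\mathbb E\operatorname{loss}(\hat A,A)\le1-q$.

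When $\sigma=0$, we add a small amount of Gaussian noise before running the algorithm.

## 5 Conclusion

We have determined the limiting risk of ICA with Gaussian sources and a random sparse connective structure. In the square noiseless model with sign weights, the transition occurs at $2k\log(n/k)$ samples. The analysis does not cover bounded degrees, constant density, or recovery of every single entry. It also leaves open how close an efficient algorithm can come to the threshold.

# Appendices

## A Preliminaries

### A.1 Quoted Results

Besides the Bernstein and Bennett inequalities, we use the following facts.

**(F1)** Under Assumption 2, a matrix with i.i.d. entries $\xi_{ij}g'_{ij}/\sqrt k$, where $g'_{ij}$ is centered with bounded sub-Gaussian norm, has operator norm at most $C$ w.h.p. If $n\le m$, the $n$-th singular value of $A$ is at least $n^{-3}$ w.h.p. These follow from [5, Theorem 1.7 and Corollary 1.8] by padding or restricting to a square matrix.

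**(F2)** Let $W$ be $n\times m$ with i.i.d. centered entries of variance $(q+o(1))/m$. Suppose $m\,\mathbb E[W_{11}^2\mathbf 1_{|W_{11}|>\epsilon}]\to0$ for every $\epsilon>0$. Then the spectral law of $WW^\top$ converges in probability to the law of $qy$, with $y\sim\mu_\alpha$ [2, Chapter 3]. This applies to $A$, with $q=1$, and to $K^q$.

**(F3)** Let $y$ be centered with a smooth density. Suppose $\mathbb E\langle y,f(y)\rangle=\mathbb E\langle\Theta(y),\nabla f(y)\rangle$ for smooth test vector fields $f$. Put $\mathsf S^2=\mathbb E\|\Theta(y)-I_n\|_F^2$, and let $\mathsf J$ be the Fisher information of $y$ relative to $N(0,I_n)$. Then the relative entropy of $y$ from $N(0,I_n)$ is at most $\frac12\mathsf S^2\log(1+\mathsf J/\mathsf S^2)$ [8, Theorem 2.2].

**(F4)** Every law $\nu$ satisfies $W_2^2(\nu,N(0,\Gamma))\le2\|\Gamma\|\,\mathrm{KL}(\nu\,\|\,N(0,\Gamma))$ [16].

**(F5)** A convex 1-Lipschitz function of independent variables bounded by $b$ deviates from its median by more than $t$ with probability at most $4e^{-t^2/(16b^2)}$ [15].

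### A.2 The Functions $\ell$ and $\rho$

The function $\ell$ is strictly convex with $\ell(0)=\ell'(0)=0$, so it is strictly increasing. It is jointly continuous in $(q,\sigma)$. When $\alpha\le1$ this includes $\sigma=0$, by dominated convergence and the standard identity [18]
$$\int\log y\,\mu_\alpha(dy)=\int_0^1\log(1-\alpha t)\,dt=-1-\tfrac{1-\alpha}{\alpha}\log(1-\alpha).\tag{1}$$

The function $\rho$ is convex, continuous, and strictly increasing from $\rho(0)=0$ to $\rho(1)=1$. With $\Psi(c)=\mathbb E(cg^2-1)_+$ for $c\ge0$, optimizing over $\chi$ and using convex duality gives
$$\Psi(c)=\max_q[cq-\rho(q)],\qquad\rho(q)=\sup_{c\ge0}[cq-\Psi(c)].\tag{2}$$

For $u>0$ and $0\le v<1$, put
$$\psi(u)=(1+\sigma^2)u-1-\log((1+\sigma^2)u),\qquad\phi(v)=-\log(1-v)-v.$$
For $y\ge0$ we have $\log(1+y)\le(1-v)y+\phi(v)$, with equality at $v=y/(1+y)$. For $b>0$, the Shannon transform of $\mu_\alpha$ [18] can be written as
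$$\int\log(b+qy)\,\mu_\alpha(dy)=\min_{u>0}\big[\alpha^{-1}\log(1+\alpha qu)+bu-1-\log u\big].$$
Indeed, the minimizer solves the Marchenko–Pastur equation $1/u=b+q/(1+\alpha qu)$. The two sides therefore have the same derivative in $b$, and their difference vanishes as $b\to\infty$. Taking $b=\sigma^2+1-q$ with $\sigma>0$ gives
$$quv-\psi(u)-\phi(v)/\alpha\le\ell(q)\qquad\text{for all }q,u,v.\tag{3}$$

For $0<\lambda\le1$, define $\Phi^*_\lambda=\max_q[\frac\tau2\ell(q)-\lambda\rho(q)]$. Thus $\Phi_1^*=\Phi^*$.

## B Proofs of Useful Lemmas

We repeatedly use $nT\asymp nkL$ and $L\to\infty$. In particular, $nk\log M=o(nT)$. Put $d=\lceil2\alpha k\rceil$.

### B.1 Typical Mixing Matrices

**Lemma 1.** Fix $\delta,c>0$. The following hold w.h.p., with errors uniform over rows and columns.

(a) We have $\|A\|,\|B\|\le C$ and $\|A-B\|_F^2=o(n)$. Rows of $A$ have squared norm $1+o(1)$, and columns have squared norm $\alpha+o(1)$. On any $\lceil\delta m\rceil$ consecutive columns, each row has squared norm at most $2\delta$.

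(b) Each column has at most $d$ nonzero entries. The supports of two distinct rows, or of two distinct columns, share at most $k/L$ positions.

(c) Each column satisfies $k^{-1}\sum_i(ckA_{ij}^2-1)_+\le\alpha\Psi(c)+o(1)$.

(d) For all $u\in[0,c]^n$ and $v\in[0,1]^m$,
$$\sum_{i,j}(u_iv_jkA_{ij}^2-1)_+\le p\sum_{i,j}\Psi(u_iv_j)+o(nk).$$

(e) If $\sigma>0$, then $n^{-1}\log\det\Sigma=\log(1+\sigma^2)-\ell(1)+o(1)$.

*Proof.* The operator norm bounds and (e) follow from (F1) and (F2). The bound on $A-B$ follows from Markov's inequality, since $M\to\infty$.

By Bernstein's inequality, each statement about a single row or column fails at any fixed accuracy with probability $e^{-\Omega(k)}$. The overlap of two supports is binomial with mean $O(kp)$. It exceeds $k/L$ with probability at most $(CpL)^{k/L}\le e^{-k/2}$. As $k\gg\log n$, union bounds give (a)–(c).

For fixed $(u,v)$, a deviation of $\epsilon nk$ in (d) has probability $e^{-\Omega(nk)}$. An $\epsilon$-grid in the supremum norm has $e^{O(n)}$ points, and both sums are $O(nk)$-Lipschitz in that norm. This proves (d). ∎

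Part (c) gives $c\|(A_j)_S\|^2-|S|/k\le\alpha\Psi(c)+o(1)$ for every $S\subseteq[n]$. By (2) and the strict monotonicity of $\rho$, for fixed $q\in[0,1]$,
$$\begin{aligned}\|(A_j)_S\|^2\ge\alpha q-o(1)&\implies|S|\ge(\rho(q)-o(1))\alpha k,\\ |S|\le(\rho(q)+o(1))\alpha k&\implies\|(A_j)_S\|^2\le\alpha q+o(1).\end{aligned}\tag{4}$$

### B.2 Gaussian Prediction

Lemmas 2 and 3 hold for any prior on $A$ with $\sigma^2I_n\preceq\Sigma\preceq CI_n$ and $\sigma>0$. In both, $V$ is side information that is conditionally independent of the samples given $A$. The sample-by-sample approach is in the spirit of Reeves and Pfister [13].

**Lemma 2.** Let $\bar\Sigma_t=\mathbb E[\Sigma\mid V,x_1,\dots,x_t]$. For $T\ge2$,
$$I(A;X\mid V)\ge\frac12\sum_{t=0}^{T-1}\mathbb E[\log\det\bar\Sigma_t-\log\det\Sigma]-Cn\log T.$$

*Proof.* Condition on $V,x_1,\dots,x_t$, and put $y=\bar\Sigma_t^{-1/2}x_{t+1}$. Given $A$ as well, $y$ is Gaussian with covariance $\Gamma=\bar\Sigma_t^{-1/2}\Sigma\bar\Sigma_t^{-1/2}$. Gaussian integration by parts shows that (F3) applies with
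$$\Theta(y)=\mathbb E[\Gamma\mid y]=\bar\Sigma_t^{-1/2}\bar\Sigma_{t+1}\bar\Sigma_t^{-1/2}.$$
The relative score of $y$ is $\mathbb E[(I_n-\Gamma^{-1})y\mid y]$, so $\mathsf J\le Cn$. Also, $\mathsf S^2\log(1+\mathsf J/\mathsf S^2)\le\mathsf S^2\log T+\mathsf J/T$. Since $y$ has identity covariance, averaging (F3) over the past gives
$$\tfrac12\mathbb E\log\det(2\pi e\bar\Sigma_t)-h(x_{t+1}\mid V,x_1,\dots,x_t)\le C\log T\,\mathbb E\|\bar\Sigma_{t+1}-\bar\Sigma_t\|_F^2+\frac{Cn}T.$$
Martingale increments are orthogonal, so the expectations on the right sum to at most $\mathbb E\|\Sigma\|_F^2\le Cn$. Sum over $t$ and use $h(X\mid A,V)=\frac T2\mathbb E\log\det(2\pi e\Sigma)$. ∎

### B.3 Transfer to Independent Samples

The next proof combines (F4) with the regularity argument of Polyanskiy and Wu [12].

**Lemma 3.** Let $\tilde X$ be a set of $T$ samples, and let $W$ be a finite-valued random variable jointly distributed with $(A,V,\tilde X)$. Let $X$ be a second set of $T$ samples, independent of $(V,W,\tilde X)$ given $A$. If $H(W\mid A)\le b$, then
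$$H(W\mid V,X)\le H(W\mid V,\tilde X)+b+C\sqrt{nTb}.$$

*Proof.* Let $\pi(w\mid v,\cdot)$ be the conditional law of $W$ given $(V,X)$. The pairs $(V,X)$ and $(V,\tilde X)$ have the same law. Hence
$$-\mathbb E\log\pi(W\mid V,\tilde X)=H(W\mid V,\tilde X)+\mathrm{KL}\big(P_{W,V,\tilde X}\,\|\,P_{W,V,X}\big).$$
Adjoining $A$ bounds the divergence by $I(W;\tilde X\mid A,V)\le b$.

Apply (F4) conditionally on $(A,V,W)$. It gives a coupling of the two sample sets with $\mathbb E\|X-\tilde X\|_F^2\le Cb$. The densities of $X$ given $(W,V)$ and given $V$ are mixtures of centered Gaussians with covariance at least $\sigma^2$ times the identity. Bayes' rule therefore gives $\|\nabla_X\log\pi\|_F\le2\sigma^{-2}\|X\|_F$. By Cauchy–Schwarz,
$$\big|\mathbb E\log\pi(W\mid V,X)-\mathbb E\log\pi(W\mid V,\tilde X)\big|\le C\sqrt{nTb}.$$
The first expectation equals $-H(W\mid V,X)$. ∎

Under Lemma 1(b), each $A$ has at most $2^{dm}$ patterns. When $W$ is a pattern, we may take $b=O(nk)$, so the error in Lemma 3 is $o(nT)$.

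### B.4 A Determinant Bound for All Patterns

For a pattern $K$, define
$$\Sigma_K=KK^\top+\sigma^2I_n+\operatorname{diag}(AA^\top-KK^\top).$$
Then $\Sigma_K\succeq\sigma^2I_n$ and $\Sigma-\Sigma_K=\operatorname{off}(AA^\top-KK^\top)$.

**Lemma 4.** Fix $\sigma>0$ and $0<\lambda\le1$. W.h.p., every pattern $K$ satisfies
$$\lambda L\|K\|_0+\frac T2\log\det\Sigma_K\ge\frac{nT}2\log(1+\sigma^2)-nkL\,\Phi_\lambda^*-o(nT).$$

*Proof.* **Step 1: one column.** Fix $\epsilon>0$ and a matrix $0\preceq G\preceq\sigma^{-2}I_n$. Call column $j$ *bad for $G$* if $\|A_j\|_0\le d$ and some restriction $w$ of $B_j$ has $|w^\top\operatorname{off}(G)w|>\epsilon$. We show that this has probability at most $e^{-\omega_nk}$, where $\omega_n\to\infty$ does not depend on $G$.

Label the nonzero entries in random order, and condition on their number and values. Their locations are a uniform sample without replacement. If fair coins split the entries of $w$ into $w'+w''$, then
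$$w^\top\operatorname{off}(G)w=4\,\mathbb E[w'^\top Gw''].\tag{5}$$
So a bad column has two disjoint label sets whose restrictions satisfy $|w'^\top Gw''|>\epsilon/4$.

Fix these sets, in at most $3^d$ ways, and condition on the locations of the second. Then $y=Gw''$ is fixed and $\|y\|\le CM$. The set $\Lambda=\{i:|y_i|>\epsilon\sqrt k/(8Md)\}$ has at most $C_\epsilon M^4k$ elements. Entries of $w'$ outside $\Lambda$ contribute at most $\epsilon/8$ to $|w'^\top y|$. Any $N$ entries inside $\Lambda$ contribute at most $CM^2\sqrt{N/k}$. Thus at least $k/(C_\epsilon M^4)$ locations must fall in $\Lambda$. The probability of a bad column is at most
$$6^d\,(C_\epsilon M^4p)^{k/(C_\epsilon M^4)}.$$
This proves the claim, since $L/M^4\to\infty$.

**Step 2: all patterns.** For diagonal $D$ with entries in $[\sigma^2,\sigma^2+2]$, let
$$G_j(D)=\Big(D+\sum_{l<j}K_lK_l^\top\Big)^{-1}.$$
We claim that w.h.p., for all $K$ and $D$,
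$$\sum_j|K_j^\top\operatorname{off}(G_j(D))K_j|\le C\epsilon n.\tag{6}$$
Encode a pattern by stating which of the first $d$ nonzero entries of each column are kept. There are $2^{dm}$ codes. For a fixed code and fixed $D$, the matrix $G_j(D)$ depends only on earlier columns. By Step 1, the probability that at least $\epsilon m$ columns $j$ are bad for $G_j(D)$ is at most $2^me^{-\epsilon m\omega_nk}$.

Take a union bound over the codes and an $\epsilon$-grid of $e^{O(n)}$ matrices $D$. By Lemma 1(a), a bad column contributes at most $C$. Moving $D$ to the grid changes each term by at most $C\epsilon$. This proves (6).

**Step 3: replacing columns by diagonal matrices.** Let $f_j(D)=\log\det(D+\sum_{l\le j}K_lK_l^\top)$ and $D_m=\Sigma_K-KK^\top$. For $j=m,\dots,1$, define
$$y_j=\sum_iK_{ij}^2\,G_j(D_j)_{ii},\qquad v_j=\frac{y_j}{1+y_j},\qquad D_{j-1}=D_j+(1-v_j)\operatorname{diag}(K_jK_j^\top).$$
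Put $e_j=|K_j^\top\operatorname{off}(G_j(D_j))K_j|$. The rank-one determinant formula and the concavity of $f_{j-1}$ give
$$\begin{aligned}f_j(D_j)&\ge f_{j-1}(D_j)+\log(1+y_j)-e_j\\&=f_{j-1}(D_j)+(1-v_j)y_j+\phi(v_j)-e_j\\&\ge f_{j-1}(D_{j-1})+\phi(v_j)-e_j.\end{aligned}$$
By Lemma 1(a), the entries of $D_j$ lie in $[\sigma^2,\sigma^2+2]$ and move by at most $2\delta$ within a block of $\lceil\delta m\rceil$ columns. Apply (6) once per block, with $\epsilon=\delta^2$. This gives $\sum_je_j\le C\delta n$ for every fixed $\delta$. Therefore
$$\log\det\Sigma_K\ge\log\det D_0+\sum_j\phi(v_j)-o(n).$$

**Step 4: reduction to scalars.** Put $u_i=1/(D_0)_{ii}\le\sigma^{-2}$. Since $(D_0)_{ii}=1+\sigma^2-\sum_jv_jK_{ij}^2+o(1)$, the last inequality becomes
$$n\log(1+\sigma^2)-\log\det\Sigma_K\le\sum_{i,j}u_iv_jK_{ij}^2-\sum_i\psi(u_i)-\sum_j\phi(v_j)+o(n).$$
Every sum here is $O(n)$. Multiply by $T/(2L)=(\tau/2+o(1))k$ and subtract $\lambda\|K\|_0$. The result is at most
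$$\lambda\sum_{i,j}\Big(\frac{\tau}{2\lambda}u_iv_jkA_{ij}^2-1\Big)_+-\frac{\tau p}2\sum_{i,j}\Big(\psi(u_i)+\frac{\phi(v_j)}\alpha\Big)+o(nk).$$
By Lemma 1(d) and (2), this is at most
$$p\sum_{i,j}\max_q\Big[\frac\tau2\Big(qu_iv_j-\psi(u_i)-\frac{\phi(v_j)}\alpha\Big)-\lambda\rho(q)\Big]+o(nk).$$
By (3), each maximum is at most $\Phi_\lambda^*$. Since $pnm=nk$, multiplying by $L$ proves the lemma. ∎

### B.5 Sparse Quadratic Forms

**Lemma 5.** Put $Q(w)=w^\top\operatorname{off}(BB^\top)w$. W.h.p., the following holds for every $w$ with entries in the alphabet of $B$, $\|w\|_0\le d$, and $\|w\|^2\le2\alpha$. There are pairwise disjoint, possibly empty, sets $S_j\subseteq\operatorname{supp}w\cap\operatorname{supp}A_j$ such that
$$Q(w)\le\sum_j\langle w_{S_j},B_j\rangle^2+o(1).$$

*Proof.* Fix $w$ and a split $w=w'+w''$ into disjoint supports. There are $e^{O(kL)}$ choices. Condition on the rows in $\operatorname{supp}w''$. This fixes $y=B^\top w''$, and by Lemma 1(a) it suffices to consider $\|y\|\le C$.

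Put $\theta=L^{-1/8}$ and $J=\{j:|y_j|>\theta\}$, so that $|J|\le CL^{1/4}$. The sum $\sum_i\sum_{j\notin J}w'_iB_{ij}y_j$ has independent centered terms bounded by $M^2\theta/k$, with total variance at most $C/m$. By Bennett's inequality, it exceeds $1/M$ with probability at most
$$\exp\Big(-\frac{k}{M^3\theta}\log\frac{M\theta m}{Ck}\Big)\le\exp\Big(-\frac{kL^{9/8}}{2M^3}\Big).$$
So w.h.p. it is at most $1/M$ for all choices. By (5) and $4ab\le(a+b)^2$, some split gives
$$Q(w)\le\frac4M+\sum_{j\in J}\langle w,B_j\rangle^2.$$

For $j\in J$, obtain $S_j$ from $\operatorname{supp}w\cap\operatorname{supp}A_j$ by deleting positions used by another column in $J$. Put $S_j=\emptyset$ otherwise. By Lemma 1(b), the deletions change each inner product by at most $|J|M^2/L$. They change the sum by $O(|J|^2M^2/L)=o(1)$. ∎

### B.6 The Noiseless Determinant

**Lemma 6.** If $n\le m$, then $n^{-1}\log\det AA^\top\ge\int\log y\,\mu_\alpha(dy)-o(1)$ w.h.p.

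*Proof.* We use the distance method of Tao and Vu [17]. The determinant is the product of the squared distances of each row from the span of the earlier rows. For row $i$, denoted $a$, this distance is at least $\|Pa\|$. Here $P$ is an orthogonal projection of rank $r=m-i+1$, determined by the earlier rows.

Fix a small $\epsilon>0$, and choose $b$ with $\mathbb E[g^2\mathbf 1_{|g|\le b}]\ge1-\epsilon$. Let $J=\{j:|a_j|>b/\sqrt k\}$. The exponential Markov inequality gives $\mathbb P(\sum_{j\in J}P_{jj}>\epsilon r)\le e^{2pr-\epsilon r}$.

Outside this event, condition on $J$ and $a_J$. The other entries are independent, symmetric, and bounded by $b/\sqrt k$, with variance at least $(1-\epsilon)/m$. The conditional mean of $\|Pa\|^2$ is therefore at least $(1-\epsilon)^2r/m$. By (F5),
$$\mathbb P\big(\|Pa\|<(1-2\epsilon)\sqrt{r/m}\big)\le C_\epsilon e^{-kr/(C_\epsilon m)}.$$
The expected number of rows for which this occurs is $O(m/k)=o(n/\log n)$. By (F1), w.h.p. every distance is at least $n^{-3}$. Hence w.h.p.
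$$\log\det AA^\top\ge\sum_{i=1}^n\log\frac{m-i+1}m+2n\log(1-2\epsilon)-o(n).$$
Use (1) and let $\epsilon\to0$. ∎

**The typical event.** Lemmas 1, 4, 5, and 6 concern only $A$. We use countably many values of their auxiliary parameters, including $\tau$ and the noise level. A diagonal argument gives one event $\mathcal G$ with $\mathbb P(\mathcal G)\to1$ on which all their conclusions hold, with deterministic error terms. From now on, probabilities and entropies refer to the prior conditioned on $\mathcal G$, unless stated otherwise. Lemmas 2 and 3 apply to this prior when $\sigma>0$.

## C Proof of Theorem 2

The lower bound is the case $K^{(0)}=0$, $\lambda=1$ of the following proposition, which is proved in Appendix C.1. The general case gives the converse part of Theorem 1.

**Proposition 1.** Let $\sigma>0$ and $0<\lambda\le1$. For any random pattern $K^{(0)}$, possibly depending on $X$,
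$$I(A;X)+H(K^{(0)}\mid X)\ge nkL\Big(\frac\tau2\ell(1)-\Phi_\lambda^*\Big)+(1-\lambda)L\,\mathbb E\|K^{(0)}\|_0-o(nT).$$

*Proof of Theorem 2.* Fix $q$ and let $K=K^q$. Each entry of $K$ takes $O(M^2)$ values and is nonzero with probability at most $p\rho(q)(1+o(1))$. Subadditivity of entropy gives $H(K)\le nkL(\rho(q)+o(1))$.

Let $\Gamma=KK^\top+(\sigma^2+1-q)I_n$. Comparison with the Gaussian density of covariance $\Gamma$ gives
$$h(X\mid K)\le\frac T2\,\mathbb E[\log\det(2\pi\Gamma)+\operatorname{tr}(\Gamma^{-1}\Sigma)].$$
Under the unconditioned prior, the entries of $B-K$ are independent and symmetric given $K$, with variance at most $(1-q)/(m(1-p))$. Also $\mathbb E\|A-B\|_F^2=o(n)$. Hence $\mathbb E\operatorname{tr}(\Gamma^{-1}\Sigma)\le n+o(n)$. The trace is nonnegative, so this bound survives conditioning on $\mathcal G$.

By (F1), (F2), and bounded convergence, $n^{-1}\mathbb E\log\det\Gamma\to\log(1+\sigma^2)-\ell(q)$. With Lemma 1(e), we obtain
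$$I(A;X\mid K)\le\frac{nT}2\big(\ell(1)-\ell(q)+o(1)\big).$$
Since $K$ and $X$ are independent given $A$,
$$I(A;X)+H(K\mid X)=H(K)+I(A;X\mid K).\tag{7}$$
The right side is at most $nkL(\frac\tau2\ell(1)-\Phi(q)+o(1))$. Take $q$ to be any maximizer of $\Phi$ and compare with Proposition 1. This gives both
$$I(A;X)=nkL\Big(\frac\tau2\ell(1)-\Phi^*+o(1)\Big)\quad\text{and}\quad H(K^q\mid X)=o(nT).\tag{8}$$

It remains to remove the conditioning. Revealing whether $\mathcal G$ holds changes the mutual information by at most $\log2$. By the Gaussian capacity bound, the complement of $\mathcal G$ contributes at most $T\,\mathbb E[\|A\|_F^2\mathbf 1_{\mathcal G^c}]/(2\sigma^2)=o(nT)$ under the original prior. ∎

### C.1 Proof of Proposition 1

By Lemma 3, we may generate $K^{(0)}$ from an independent copy of the samples, which increases $H(K^{(0)}\mid X)$ by at most $o(nT)$. We therefore assume that $K^{(0)}$ and $X$ are independent given $A$.

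Fix a small $\epsilon>0$ and put $\delta=\epsilon^3$. We enlarge the pattern in $\lceil\epsilon^{-2}\rceil$ rounds. The subsampling below is an instance of Maurey's empirical method.

**Step 1: one round.** Let $K$ be the current pattern. Draw fresh samples $\tilde X$ and a uniform $t\in\{0,\dots,T-1\}$. Define
$$\bar\Sigma_t=\mathbb E[\Sigma\mid K,\tilde x_1,\dots,\tilde x_t],\qquad G=\operatorname{off}(\bar\Sigma_t^{-1}),\qquad Y=B+K.$$
Then $\|G\|\le\sigma^{-2}$. Obtain $\tilde Y$ by keeping each entry of $Y$ independently with probability $\delta$ and dividing by $\delta$. Let
$$\Lambda=\{(i,j):|(G\tilde Y)_{ij}|>\epsilon/\sqrt k\}.$$
The next pattern $K^+$ equals $B$ on $\Lambda$ and $K$ elsewhere.

**Step 2: the entropy of a round.** Each entry of $\tilde Y$ takes $O(M^2)$ values and is nonzero with probability at most $2\delta p$. Hence $H(\tilde Y)\le C\delta nT+o(nT)$.

The set $\Lambda$ is determined by $(K,\tilde X,t,\tilde Y)$. Its size is at most $k\|G\tilde Y\|_F^2/\epsilon^2\le C_\epsilon nk$. Specifying $t$ and the values of $B$ on $\Lambda$ therefore costs $o(nT)$ nats. Thus $H(K^+\mid K,\tilde X)\le C\delta nT+o(nT)$, and Lemma 3 gives
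$$H(K^+\mid K,X)\le C\delta nT+o(nT).$$
Summing over rounds, every pattern $K$ in the sequence satisfies
$$H(K\mid X)\le H(K^{(0)}\mid X)+C\epsilon nT+o(nT).\tag{9}$$

**Step 3: a round that changes little.** The increments have disjoint supports, so their squared Frobenius norms sum to at most $\|B\|_F^2\le2n$. Some round therefore has $\mathbb E\|K^+-K\|_F^2\le2\epsilon^2n$. Fix that round. By Lemma 1(a),
$$\operatorname{tr}\big(\bar\Sigma_t^{-1}(\Sigma-\Sigma_K)\big)=\langle G,BB^\top-KK^\top\rangle+o(n)=\langle B-K,GY\rangle+o(n).$$
Split the last inner product as
$$\langle K^+-K,GY\rangle+\langle B-K^+,G\tilde Y\rangle+\langle B-K^+,G(Y-\tilde Y)\rangle.$$

The first term has expected absolute value at most $C\epsilon n$, by Cauchy–Schwarz. The matrix $B-K^+$ vanishes on $\Lambda$, so the second term is at most $(\epsilon/\sqrt k)\sum_{i,j}|B_{ij}|\le C\epsilon n$ in absolute value.

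For the third term, the subsampling coins are independent of $(A,K,G)$. Averaging over them and using Lemma 1(b),
$$\mathbb E\sum_{(i,j)\in\operatorname{supp}A}\big(G(Y-\tilde Y)\big)_{ij}^2\le\frac{4M^2}{\delta k}\sum_{i\ne i'}G_{ii'}^2\,\#\{j:A_{ij}A_{i'j}\ne0\}\le\frac{4M^2}{\delta L}\|G\|_F^2=o(n).$$
By Cauchy–Schwarz, the third term has expected absolute value $o(n)$.

Concavity gives $\log\det\Sigma_K\le\log\det\bar\Sigma_t+\operatorname{tr}(\bar\Sigma_t^{-1}\Sigma_K)-n$. The definition of $\bar\Sigma_t$ gives $\mathbb E\operatorname{tr}(\bar\Sigma_t^{-1}\Sigma)=n$. Averaging also over $t$, we conclude that
$$\mathbb E\log\det\bar\Sigma_t\ge\mathbb E\log\det\Sigma_K-C\epsilon n-o(n).$$
The triples $(A,K,\tilde X)$ and $(A,K,X)$ have the same law. Lemma 2 with $V=K$ now gives
$$I(A;X\mid K)\ge\frac T2\,\mathbb E[\log\det\Sigma_K-\log\det\Sigma]-C\epsilon nT-o(nT).\tag{10}$$

**Step 4: combining the bounds.** The event $K=W$ forces $\operatorname{supp}W\subseteq\operatorname{supp}A$, so it has probability at most $2p^{\|W\|_0}$. Hence $H(K)\ge L\,\mathbb E\|K\|_0-\log2$. Identity (7) holds for this $K$. Together with (9) and (10), it yields
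$$I(A;X)+H(K^{(0)}\mid X)\ge\mathbb E\Big[L\|K\|_0+\frac T2\log\det\Sigma_K-\frac T2\log\det\Sigma\Big]-C\epsilon nT-o(nT).$$
Use $\|K\|_0\ge\lambda\|K\|_0+(1-\lambda)\|K^{(0)}\|_0$, and apply Lemmas 4 and 1(e). Letting $\epsilon\to0$ completes the proof. ∎

## D Proofs of Other Results

### D.1 Proof of Theorem 3

We use the original prior here. Write $K=K^q$.

**Step 1: the list contains $K$.** Apply (8) at $\tau'$. By Markov's inequality, if $\gamma\to0$ slowly enough, the posterior probability of $K$ given $\mathcal G$ and the first samples is at least $e^{-\gamma nT}$ w.h.p. So some list of size $\lfloor e^{\gamma nT}\rfloor$ contains $K$ w.h.p. The list of most probable values does at least as well. By (F1), Bernstein's inequality, and Lemma 1(b), $K$ also passes the filter w.h.p.

**Step 2: the output has a large score.** Condition on $A\in\mathcal G$ and on the first samples. For a retained $W$, the error $\langle\hat\Sigma-\Sigma,\operatorname{off}(WW^\top)\rangle/n$ is an average of $\Theta(nT)$ independent centered $\chi^2$ variables with bounded weights. Its absolute value exceeds any fixed $\epsilon$ with probability $e^{-\Omega(nT)}$. A union bound over the list, followed by replacing $A$ with $B$, gives w.h.p.
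$$\sum_lQ(\hat A_l)\ge\sum_jQ(K_j)-o(n).$$
Moreover,
$$Q(K_j)=\|K_j\|^4-\sum_iK_{ij}^4+\sum_{l\ne j}K_j^\top\operatorname{off}(B_lB_l^\top)K_j.$$
The middle term is at most $M^2\|K_j\|^2/k$. Given $K_j$, the last sum has mean zero and variance at most $2\|K_j\|^4/m$. Therefore w.h.p.
$$\frac1m\sum_lQ(\hat A_l)\ge(\alpha q)^2-o(1).\tag{11}$$

**Step 3: matching columns.** Let $w$ be a column of $\hat A$, with sets $S_j$ from Lemma 5. Cauchy–Schwarz and (4) give
$$Q(w)\le\|w\|^2\max_j\|(A_j)_{S_j}\|^2+o(1)\le(\alpha q)^2+o(1).$$
By (11), all but $o(m)$ columns satisfy $Q(w)=(\alpha q)^2+o(1)$. Call these columns good.

A good $w$ has an index $j$ with $\|(A_j)_{S_j}\|^2\ge\alpha q-o(1)$. By (4), $S_j$ contains all but $o(k)$ positions of $\operatorname{supp}w$. Again by (4), with $q=0$, every column of $A$ has norm $o(1)$ on the remaining positions. The other terms in Lemma 5 thus sum to $o(1)$, and $|\langle w,B_j\rangle|\ge\alpha q-o(1)$. For a suitable sign,
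$$\|{\pm w}-B_j\|^2\le\alpha(1-q)+o(1).\tag{12}$$

Two good columns cannot have the same index $j$. Their supports share $o(k)$ positions, so their union would carry energy $2\alpha q-o(1)$ of $A_j$. By Lemma 1(a) and (4), this forces $q\le1/2$ and $\rho(2q)\le2\rho(q)$. Strict convexity of $\ell$ would then give $\Phi(2q)>2\Phi(q)\ge\Phi(q)$ at $\tau'$, contradicting the choice of $q$.

Extend the matching to a signed permutation. The other $o(m)$ columns contribute $o(n)$ to the squared error. By (12) and Lemma 1(a), the loss is at most $1-q+o(1)$ w.h.p. Since $\|\hat A\|_F^2=O(n)$ and $\mathbb E\|A\|_F^4=O(n^2)$, the same bound holds in expectation. ∎

### D.2 Proof of Theorem 1

**Uniqueness.** The value $\Phi^*$ is convex in $\tau$, and $\ell(q)/2$ is a subgradient for every maximizer $q$. Since $\ell$ is strictly increasing, the maximizer is unique wherever $\Phi^*$ is differentiable. This excludes only countably many $\tau$.

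**Upper bound.** If $q^*=0$, use the zero matrix. Otherwise apply Theorem 3 and let $\tau'\uparrow\tau$. If $\sigma=0$, first add noise of level $\eta$, and let $\eta\downarrow0$ as well. By continuity and uniqueness, the maximizers converge to $q^*$. Hence $\limsup R_n\le1-q^*$.

**Lower bound.** It suffices to bound the risk conditioned on $\mathcal G$. By projection onto a ball, we may assume $\|\hat A\|_F\le2\sqrt n$. Let $\Pi$ attain the loss, fix $\epsilon>0$, and put
$$\Lambda=\{(i,j):|(\hat A\Pi)_{ij}|>\epsilon/\sqrt k\}.$$
Let $K^{(0)}$ be the restriction of $B$ to $\Lambda$. Given $X$, it is determined by $\Pi$ and at most $4nk/\epsilon^2$ values of $B$. Thus
$$H(K^{(0)}\mid X)\le m\log(2m)+C_\epsilon nk\log M=o(nT).$$
Put $\beta=\limsup\mathbb E\|K^{(0)}\|_0/(nk)$. If $\sigma>0$, Proposition 1 and (8) give
$$(1-\lambda)\beta\le\Phi_\lambda^*-\Phi^*.\tag{13}$$

Inequality (13) also holds when $\sigma=0$. To see this, let $X^\eta$ be $X$ with independent noise of level $\eta$ added. Adding noise increases differential entropy, so Lemmas 1(e) and 6 give
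$$I(A;X\mid X^\eta)=I(A;X)-I(A;X^\eta)\le\frac{nT}2\big(\zeta(\eta)+o(1)\big).$$
Here $\zeta(\eta)=\int\log(1+\eta^2/y)\,\mu_\alpha(dy)$, which tends to zero with $\eta$. Consequently,
$$H(K^{(0)}\mid X^\eta)\le H(K^{(0)}\mid X)+I(A;X\mid X^\eta)+H(K^{(0)}\mid A)\le\frac{nT}2\big(\zeta(\eta)+o(1)\big).$$
Proposition 1 and (8) give (13) at noise level $\eta$, with $\tau\zeta(\eta)/2$ added to the right side. Let $\eta\to0$.

Now let $q_\lambda$ attain $\Phi_\lambda^*$. Then $\Phi_\lambda^*-\Phi^*\le(1-\lambda)\rho(q_\lambda)$, and $q_\lambda\to q^*$ as $\lambda\uparrow1$. Hence $\beta\le\rho(q^*)$.

Put $\bar q=\limsup\mathbb E\|K^{(0)}\|_F^2/n\le1$. Summing Lemma 1(c) over columns gives $c\bar q-\beta\le\Psi(c)$ for every $c$. By (2), $\rho(\bar q)\le\beta\le\rho(q^*)$, so $\bar q\le q^*$.

Finally, the entries of $\hat A\Pi$ outside $\Lambda$ are at most $\epsilon/\sqrt k$ in absolute value, and $A$ has $O(nk)$ nonzero entries. Restricting to $\operatorname{supp}A\setminus\Lambda$ gives
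$$\|\hat A\Pi-A\|_F\ge\|B-K^{(0)}\|_F-C\epsilon\sqrt n-o(\sqrt n).$$
Since $\|B-K^{(0)}\|_F^2=n-\|K^{(0)}\|_F^2+o(n)$, the risk is at least $1-q^*-C\epsilon-o(1)$. Let $\epsilon\to0$. ∎

### D.3 Proofs of Corollaries 1 and 2

If $\tau<\tau_{\rm weak}$, the unique maximizer of $\Phi$ is $0$. If $\tau>\tau_{\rm strong}$, it is $1$. Theorem 1 gives the two limits.

If $\tau>\tau_{\rm weak}$, choose a value in $(\tau_{\rm weak},\tau)$ at which the maximizer is unique. That maximizer is positive. If $\tau<\tau_{\rm strong}$, choose such a value in $(\tau,\tau_{\rm strong})$. That maximizer is less than $1$. The risk is nonincreasing in the sample size, so Theorem 1 gives the remaining claims of Corollary 1.

For sign weights, $\rho(q)=q$, so $\Phi$ is strictly convex and is maximized only at endpoints. We have $\Phi(0)=0$ and $\Phi(1)=\tau\ell(1)/2-1$. Theorem 1 and identity (1) give Corollary 2. ∎
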